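# Positive Definite Extensions of the Jensen-Tsallis Kernels to Matrix-Valued Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martins et al. (2009) proved that the weighted Jensen-Tsallis kernel is positive definite on measures for every entropic index $q\in[0,2]$. When densities take values in the $n\times n$ positive semidefinite matrices, the classical kernel prescribes values only on commuting pairs. We determine how it can be continued to the other pairs without losing positive definiteness. For every $q\in[0,2]$ and every $n$ we give such an extension, and for $n\ge3$ we prove that it is the only unitarily invariant one. For single matrices of size $n\geq 3$ we classify all positive definite extensions, assuming neither symmetry nor continuity, and likewise all Hilbertian extensions of the Jensen-Tsallis divergence to density matrices. It follows that exactly one extension of the Jensen-Shannon divergence to density matrices of all sizes is both Hilbertian and monotone under quantum channels. Finally, for $n\ge3$ and invariant kernels that are continuous along unitary orbits, uniqueness is stable. An error $\varepsilon$ on the commuting pairs of a ball forces an error of at most $10^5\varepsilon$ on all pairs of a smaller ball, uniformly in $n$ and $q$.

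**Keywords:** positive definite kernels, Tsallis entropy, Jensen-Shannon divergence, density matrices, Gleason's theorem

## 1. Introduction

Kernels on measures let kernel methods work with histograms and other distributional data (Hein and Bousquet, 2005). Martins et al. (2009) built a family of such kernels from the Tsallis entropy $S_q$. Their main result (their Proposition 27) states that

$$\tilde k_q(\mu_1,\mu_2)=S_q(\mu_1)+S_q(\mu_2)-S_q(\mu_1+\mu_2)\tag{1}$$

is positive definite for $q\in[0,2]$, and that a version normalized by mass is positive definite for $q\in[0,1]$. The values $q=0,1,2$ give the Boolean, Jensen-Shannon (JS) and linear kernels.

Covariances, quantum states and graphs are often represented by positive semidefinite matrices, for which the usual approach is to put the matrix entropy into the classical formula (Majtey et al., 2005; Bai et al., 2015). Briët and Harremoës (2009) studied Hilbert space embeddings of the resulting divergences. Virosztek (2019), for $q=1$, and Sra (2019), for the Tsallis family, proved that their square roots are metrics. The stronger Hilbertian property, which kernel methods need, was proved for the JS divergence of $2\times2$ density matrices by Carlen, Lieb and Seiringer (see Virosztek, 2019). Virosztek asked about larger matrices, and Zhang (2026) continues the study of the metric and Hilbertian properties of these divergences.

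These works examine a prescribed formula. Our goal is to extend the theorem of Martins et al. to noncommuting arguments and to find every formula for which it remains true. For $q\in[0,2]$, our contributions are:

- A positive definite kernel on $n\times n$ matrix-valued measures that equals (1) when $n=1$, and a proof that for $n\ge3$ it is the only unitarily invariant positive definite extension (Proposition 3).
- For $n\ge3$, a classification of all positive definite extensions to single matrices, and of all Hilbertian extensions of the Jensen-Tsallis (JT) divergence to density matrices, with no symmetry or regularity assumed (Proposition 9).
- A characterization of one quantum JS divergence by two classical properties: Hilbertian geometry and the data processing inequality (Corollary 12).
- For $n\ge 3$, a stability theorem for invariant kernels that are continuous along unitary orbits. The bound is linear in the error and independent of the dimension (Proposition 15).

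The kernel is built from eigenvector overlaps, in the manner of the quasi-entropies of Petz (1986) and the distributions of Nussbaum and Szkoła (2009). At $q=1$ it is a quasi-entropy, up to sign. Its positive definiteness is the easy part of this paper. To our knowledge, the uniqueness, classification and stability results are new.

Section 2 reviews the classical kernels, and Section 3 extends them to matrix-valued measures. Section 4 classifies all extensions, Section 5 treats stability, and Section 6 concludes. The longest proof is in Appendix A.

## 2. Nonextensive Entropies and Their Kernels

This section fixes the terminology and recalls a feature map for (1).

### 2.1 Positive Definite Kernels and Hilbertian Divergences

A real symmetric kernel $K$ is *positive definite* (pd) if all its Gram matrices are positive semidefinite. Equivalently, $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ for a *feature map* $\Phi$ into a real Hilbert space. We call a divergence $J$ *Hilbertian* if $J(x,y)=\|\Phi(x)-\Phi(y)\|^2$ for some such map. Products and integrals of pd kernels are pd (Berg et al., 1984).

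### 2.2 Weighted Jensen-Tsallis Kernels

Throughout, $q\in[0,2]$ and $0^0=0$. Let $\varphi_q(a)=(a-a^q)/(q-1)$, with $\varphi_1(a)=-a\ln a$, and put

$$\kappa_q(a,b)=\varphi_q(a)+\varphi_q(b)-\varphi_q(a+b),\qquad a,b\ge0.$$

This function is homogeneous of degree $q$. For densities $f,g$ on a $\sigma$-finite measure space $(\mathcal X,\nu)$, the kernel (1) is $\int\kappa_q(f,g)\,d\nu$. The normalized kernel $k_q$ is obtained on dividing by $(\int f+\int g)^q$.

The following representation is classical (see Berg et al., 1984; Briët and Harremoës, 2009).

**Lemma 1** *For $0<q<2$ and $c_q=q/\Gamma(2-q)$,*

$$\varphi_q(a)=c_q\int_0^\infty\big(1-e^{-ta}-a(1-e^{-t})\big)\frac{dt}{t^{1+q}},\qquad \kappa_q(a,b)=c_q\int_0^\infty(1-e^{-ta})(1-e^{-tb})\frac{dt}{t^{1+q}}.$$

**Proof** Both sides of the first identity are continuous on $[0,\infty)$, vanish at $0$ and $1$, and have second derivative $-qa^{q-2}$. The second identity follows from the first. ∎

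For $0<q<2$, let $\psi(a)$ be the function $t\mapsto1-e^{-ta}$ in the real space $L^2(c_qt^{-1-q}dt)$. For $q=0$ let $\psi(a)=1_{a>0}\in\mathbb R$, and for $q=2$ let $\psi(a)=\sqrt2\,a\in\mathbb R$. In every case $\psi(0)=0$ and $\kappa_q(a,b)=\langle\psi(a),\psi(b)\rangle$. We write $\mathcal F$ for the closed span of the vectors $\psi(a)$.

## 3. Kernels on Matrix-Valued Measures

We now define the extended kernels, prove existence and uniqueness, and compare them with the usual trace formula.

### 3.1 Definition

Let $\mathbb H_n$ be the real space of complex Hermitian $n\times n$ matrices, with inner product $\operatorname{tr}XY$. Let $\mathcal P_n$ be its positive semidefinite cone, and let $\mathcal D_n\subset\mathcal P_n$ be the set of *density matrices*, those of trace one. Matrix units are denoted by $e_{ab}$.

**Definition 2** *For $A,B\in\mathcal P_n$ with spectral decompositions $A=\sum_aaP_a$ and $B=\sum_bbQ_b$, let*

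$$\psi(A)=\sum_a\psi(a)\otimes P_a\in\mathcal F\otimes\mathbb H_n,\qquad K_q(A,B)=\langle\psi(A),\psi(B)\rangle=\sum_{a,b}\kappa_q(a,b)\operatorname{tr}P_aQ_b.$$

*Let $\mathcal M_n$ be the set of measurable $f:\mathcal X\to\mathcal P_n$, modulo null sets, for which $\omega_f=\int\operatorname{tr}f$ and $\int\operatorname{tr}f^q$ are finite. For $f,g\in\mathcal M_n$, let*

$$K_q(f,g)=\int K_q(f(x),g(x))\,d\nu(x).$$

The integral converges because $\|\psi(A)\|^2=\kappa_q(1,1)\operatorname{tr}A^q$. If $f$ and $g$ commute almost everywhere, then $K_q(f,g)$ is the classical kernel (1) applied to their eigenvalues in a common eigenbasis. Any extension of (1) must therefore agree with $K_q$ on commuting pairs.

### 3.2 Existence and Uniqueness

**Proposition 3** *Let $q\in[0,2]$.*

*(i) For every $n\geq1$, the kernel $K_q$ is pd on $\mathcal M_n$, and $K_q(f,g)/(\omega_f+\omega_g)^q$ is pd on $\mathcal M_n\setminus\{0\}$.*

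*(ii) Let $n\ge3$, and let $K$ be a pd kernel on $\mathcal M_n$ that agrees with $K_q$ on commuting pairs. Suppose that $K(UfU^*,UgU^*)=K(f,g)$ for every measurable field $U$ of unitary matrices. Then $K=K_q$.*

The case $n=1$ of part (i) contains Proposition 27 of Martins et al. (2009).

**Proof** (i) A feature map is $f\mapsto\psi\circ f\in L^2(\nu;\mathcal F\otimes\mathbb H_n)$. For $q>0$, the normalizing factor is pd by the standard formula

$$(\omega_f+\omega_g)^{-q}=\frac1{\Gamma(q)}\int_0^\infty e^{-t\omega_f}e^{-t\omega_g}t^{q-1}dt.$$

(ii) Let $\Phi$ be a feature map of $K$. On a commuting family, $\Phi$ and $\psi$ have the same Gram matrix, so they satisfy the same linear relations and limit relations.

Diagonalize $f$ measurably, and approximate its eigenvalues from below by simple functions. By dominated convergence, $\psi\circ f$ is a limit of finite sums of vectors $\psi\circ(a1_ZP)$, where $a>0$, $\nu(Z)<\infty$, and $P$ is one of the fields of rank-one eigenprojections. The corresponding sums of the vectors $\Phi(a1_ZP)$ converge to $\Phi(f)$. These vectors are additive in $Z$, and densities with disjoint supports have orthogonal features. It therefore suffices to compute $K(a1_ZP,b1_ZQ)$ for fixed $a,b,Z$ and arbitrary rank-one fields $P,Q$.

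A pair of rank-one projections is determined, up to unitary conjugation, by its overlap. By invariance, the value we seek is a function $F(t)$ of $t=\operatorname{tr}PQ:Z\to[0,1]$. The function $F$ is bounded, by the Cauchy-Schwarz inequality. The commuting case gives $F(1_{Z'})=\kappa_q(a,b)\nu(Z')$ for measurable $Z'\subseteq Z$.

Suppose $t_1+t_2\le1$, and let $Q$ project onto $(\sqrt{t_1},\sqrt{t_2},\sqrt{1-t_1-t_2},0,\dots,0)$. We can write $e_{11}+e_{22}=P'+P''$, where $P',P''$ are orthogonal rank-one fields with $\operatorname{tr}P'Q=t_1+t_2$ and $P''Q=0$. Then

$$\Phi(a1_Ze_{11})+\Phi(a1_Ze_{22})=\Phi\big(a1_Z(e_{11}+e_{22})\big)=\Phi(a1_ZP')+\Phi(a1_ZP'').$$

Taking inner products with $\Phi(b1_ZQ)$ gives $F(t_1)+F(t_2)=F(t_1+t_2)$.

Now write $t=\frac1m\sum_{l=1}^m1_{\{t\ge l/m\}}+t'$, with $0\le t'\le1/m$. Additivity gives

$$F(t)=\kappa_q(a,b)\int_Z(t-t')\,d\nu+\frac{F(mt')}m.$$

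Letting $m\to\infty$, we obtain $F(t)=\kappa_q(a,b)\int_Zt\,d\nu$, which is the value of $K_q$. ∎

**Remark 4** Uniqueness fails for $n=2$. For rank-one projections, let $h(P,Q)=\frac12+\frac12(2\operatorname{tr}PQ-1)^3$. This kernel is pd, since $2\operatorname{tr}PQ-1=2\operatorname{tr}(P-I/2)(Q-I/2)$. It also satisfies $h(P,Q)+h(I-P,Q)=1$. Hence $\sum_{i,j}\kappa_q(a_i,b_j)h(P_i,Q_j)$ does not depend on the rank-one spectral decompositions chosen for $A$ and $B$. It is an invariant pd extension different from $K_q$.

### 3.3 Comparison with the Trace Formula

Let $S_q(A)=\operatorname{tr}\varphi_q(A)$ and $\widehat K_q(A,B)=S_q(A)+S_q(B)-S_q(A+B)$.

**Proposition 5** *For $0<q<2$ and $A,B\in\mathcal P_n$, we have $\widehat K_q(A,B)\le K_q(A,B)$, with equality if and only if $AB=BA$.*

**Proof** By Lemma 1,

$$K_q(A,B)-\widehat K_q(A,B)=c_q\int_0^\infty\operatorname{tr}\big(e^{-tA}e^{-tB}-e^{-t(A+B)}\big)\frac{dt}{t^{1+q}}.$$

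The trace is nonnegative by the Golden-Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}e^Xe^Y$ for Hermitian $X,Y$ (Bhatia, 1997). It vanishes if $A$ and $B$ commute. Otherwise it is positive for small $t$, because its Taylor expansion is $t^4\|AB-BA\|_2^2/24+O(t^5)$. ∎

## 4. Characterization of All Extensions

Proposition 3 uses full unitary invariance and unnormalized arguments. In this section we remove both assumptions, for kernels on single matrices.

### 4.1 Extensions and Twists

For $\rho,\sigma\in\mathcal D_n$, put

$$J_q(\rho,\sigma)=2^{-q-1}\|\psi(\rho)-\psi(\sigma)\|^2,\qquad \widehat J_q(\rho,\sigma)=S_q\Big(\frac{\rho+\sigma}2\Big)-\frac{S_q(\rho)+S_q(\sigma)}2.$$

Expanding the definitions gives

$$\widehat J_q-J_q=2^{-q}(K_q-\widehat K_q).\tag{2}$$

On commuting pairs, both $J_q$ and $\widehat J_q$ equal the classical JT divergence.

**Definition 6** *A* pd extension *is a pd kernel on $\mathcal P_n$ that agrees with $K_q$ on commuting pairs. A* Hilbertian extension *is a Hilbertian divergence on $\mathcal D_n$ that agrees with $J_q$ on commuting pairs.*

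If $C^*=-C$, then $\operatorname{ad}C:X\mapsto CX-XC$ is a skew-adjoint operator on $\mathbb H_n$.

**Definition 7** *A* twist *is an operator on $\mathcal F\otimes\mathbb H_n$ given by a finite sum*

$$\Omega=\sum_\alpha L_\alpha\otimes\operatorname{ad}C_\alpha,$$

*where each $L_\alpha$ is bounded and skew-adjoint on $\mathcal F$, each $C_\alpha$ is skew-Hermitian, and $1+\Omega\ge0$.*

Every sum of this form is self-adjoint, so a small multiple of it is a twist. Nonzero twists thus exist for $0<q<2$ and $n\ge2$. There are none for $q\in\{0,2\}$, where $\mathcal F=\mathbb R$.

We call *context* the real span $\mathcal A$ of $m\ge2$ nonzero, mutually orthogonal projections with sum $I$. Any two commuting Hermitian matrices of size $n\geq2$ lie in a common context. The next lemma shows that normalizing the trace loses no information inside a context.

**Lemma 8** *Let $n\ge2$, $0\le q<2$, and let $\mathcal A$ be a context. The vectors $\psi(\rho)-\psi(I/n)$, for $\rho\in\mathcal A\cap\mathcal D_n$, span a dense subspace of $\mathcal F\otimes\mathcal A$.*

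**Proof** Let $P_1,\dots,P_m$ be the projections of $\mathcal A$, with ranks $r_i$. Suppose that $\sum_i\xi_i\otimes P_i$ is orthogonal to all these vectors, and put $g_i(s)=r_i\langle\xi_i,\psi(s/r_i)\rangle$. Fix $i\ne j$. Taking $\rho=sP_i/r_i+(1-s)P_j/r_j$ shows that $g_i(s)+g_j(1-s)$ is constant on $[0,1]$.

If $q=0$, comparing $s=0$ with $s=1/2$ gives $\xi_i=0$.

If $0<q<2$, then

$$g_i'(z)=c_q\int_0^\infty\xi_i(t)e^{-tz/r_i}t^{-q}\,dt$$

is holomorphic for $\operatorname{Re}z>0$. By the Cauchy-Schwarz inequality, $|g_i'(z)|^2\le q\|\xi_i\|^2(2\operatorname{Re}z/r_i)^{q-2}$. The functions $g_i'(z)$ and $g_j'(1-z)$ agree on $(0,1)$, so together they define an entire function. The estimate for $g_i'$ bounds it on $\operatorname{Re}z\ge1/2$, and the estimate for $g_j'$ bounds it on $\operatorname{Re}z\le1/2$. It tends to $0$ as $z\to+\infty$, so it vanishes by Liouville's theorem. Since $g_i$ is continuous and $g_i(0)=0$, we get $g_i=0$, and hence $\xi_i=0$. ∎

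### 4.2 The Classification

**Proposition 9** *Let $n\ge3$ and $q\in[0,2]$.*

*(i) The pd extensions are exactly the kernels*

$$K(A,B)=\langle\psi(A),(1+\Omega)\psi(B)\rangle,$$

*where $\Omega$ is a twist.*

*(ii) The Hilbertian extensions are exactly the divergences*

$$J(\rho,\sigma)=2^{-q-1}\big\langle\psi(\rho)-\psi(\sigma),(1+\Omega)(\psi(\rho)-\psi(\sigma))\big\rangle,$$

*where $\Omega$ is a twist.*

*In both cases, the extension determines $\Omega$.*

We use two published results.

- For $n\ge3$, a nonnegative function on the projections of $\mathbb C^n$ that is additive on orthogonal pairs is the restriction of a linear functional on $\mathbb H_n$ (Gleason, 1957).
- Write $X\circ Y=(XY+YX)/2$. A linear map $\delta$ on the complex $n\times n$ matrices that satisfies $\delta(X\circ Y)=\delta X\circ Y+X\circ\delta Y$ is a derivation (Herstein, 1957), and hence has the form $\operatorname{ad}C$.

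Vector-valued and two-argument uses of Gleason's theorem appear in Bunce and Wright (1992) and Isham et al. (1994). Bilinear maps that vanish on commuting matrices were studied by Brešar and Šemrl (2006).

**Proof** If $P$ and $Q$ commute, then $\operatorname{tr}(P[C,Q])=\operatorname{tr}(C[Q,P])=0$. Thus every twist gives an extension. We prove the converse in three steps.

*Step 1: an isometry for each context.* In case (i), let $\Phi$ be a feature map of $K$ into a real Hilbert space $\mathcal H$, and put $\psi_0=\psi$. In case (ii), choose $\Phi$ with $\|\Phi(\rho)-\Phi(\sigma)\|^2=2^{q+1}J(\rho,\sigma)$ and $\Phi(I/n)=0$, and put $\psi_0=\psi-\psi(I/n)$.

On arguments in a context $\mathcal A$, the maps $\Phi$ and $\psi_0$ have the same Gram matrix. The vectors $\psi_0(A)$ span a dense subspace of $\mathcal F\otimes\mathcal A$. In case (i) this follows from $\psi(aP)=\psi(a)\otimes P$, and in case (ii) with $q<2$ it is Lemma 8. So there is a unique linear isometry

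$$T_{\mathcal A}:\mathcal F\otimes\mathcal A\to\mathcal H\quad\text{with}\quad T_{\mathcal A}\psi_0(A)=\Phi(A).$$

In case (ii) with $q=2$, the vectors span the traceless part of $\mathcal A$. We then adjoin to $\mathcal H$ an orthogonal unit vector $u$, and set $T_{\mathcal A}I=\sqrt n\,u$ for all $\mathcal A$. In every case, $T_{\mathcal A'}$ extends $T_{\mathcal A}$ whenever $\mathcal A\subseteq\mathcal A'$.

*Step 2: gluing the isometries.* For $\xi\in\mathcal F$ and a projection $P\in\mathcal A$, put $\mu_\xi(P)=T_{\mathcal A}(\xi\otimes P)$. We claim that this does not depend on $\mathcal A$.

If $P\ne0,I$, every context containing $P$ contains the context $\operatorname{span}(P,I-P)$, and the claim follows. If $P=I$, note that the value is the same for two contexts one of which contains the other. Every context lies in a maximal one, and two maximal contexts that share a rank-one projection give the same value. Since $n\ge3$, any two rank-one projections are orthogonal to a third. This links any two maximal contexts, and proves the claim.

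The map $\mu_\xi$ is therefore additive on orthogonal projections, and $\|\mu_\xi(P)\|^2=\|\xi\|^2\operatorname{tr}P$. For $y\in\mathcal H$, the function

$$P\mapsto\langle y,\mu_\xi(P)\rangle+\|y\|\,\|\xi\|\operatorname{tr}P$$

is nonnegative and additive, so it is linear by Gleason's theorem. As $y$ is arbitrary, $\mu_\xi$ respects all linear relations among projections, and extends linearly to $\mathbb H_n$. It is also linear in $\xi$.

We obtain a linear map $T:\mathcal F\otimes\mathbb H_n\to\mathcal H$ that extends every $T_{\mathcal A}$. It is bounded, because $\mathbb H_n$ has a finite basis of projections. Since $\Phi=T\psi_0$, the stated formulae hold with $\Omega=T^*T-1$, and $1+\Omega\ge0$.

*Step 3: the form of $\Omega$.* Fix $\xi,\eta\in\mathcal F$, and define $\beta$ and $\delta$ by

$$\beta(X,Y)=\langle\xi\otimes X,\Omega(\eta\otimes Y)\rangle=\operatorname{tr}(X\,\delta Y).$$

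Since $T$ is isometric on each context, $\beta$ vanishes on commuting pairs. From $\beta(X,X)=0$ we see that $\beta$ is antisymmetric. Polarizing $\beta(X,X^2)=0$ then gives

$$\beta(X,Y\circ Z)=\beta(Z\circ X,Y)+\beta(X\circ Y,Z).$$

This says that $\delta(Y\circ Z)=\delta Y\circ Z+Y\circ\delta Z$. By Herstein's theorem, applied to the complexification, $\delta=\operatorname{ad}C$ for a unique traceless $C$. Since $\delta$ preserves $\mathbb H_n$, the matrix $C$ is skew-Hermitian.

Expand $C$ in a basis $(C_\alpha)$ of the traceless skew-Hermitian matrices. The coefficients are bounded bilinear forms $\langle\xi,L_\alpha\eta\rangle$, so $\Omega=\sum_\alpha L_\alpha\otimes\operatorname{ad}C_\alpha$. The operators $\operatorname{ad}C_\alpha$ are linearly independent and skew-adjoint, while $\Omega$ is self-adjoint. Hence each $L_\alpha$ is skew-adjoint, and $\Omega$ is a twist.

Finally, the extension determines all the numbers $\langle\psi_0(A),\Omega\psi_0(B)\rangle$. The vectors $\psi_0(A)$ span a dense subspace, except in case (ii) with $q=2$, where $\Omega=0$ anyway. So $\Omega$ is unique. ∎

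### 4.3 Consequences

**Corollary 10** *Let $n\ge3$ and $q\in[0,2]$. A pd extension that is invariant under conjugation by an irreducible subgroup of $U(n)$, finite or not, equals $K_q$. A Hilbertian extension with the same invariance equals $J_q$. For $q\in\{0,2\}$, no invariance is needed.*

**Proof** We have $\psi(UAU^*)=(1\otimes\operatorname{Ad}U)\psi(A)$, where $\operatorname{Ad}U$ is conjugation by $U$. By the uniqueness of $\Omega$, it commutes with $1\otimes\operatorname{Ad}U$ for all $U$ in the subgroup. Each traceless matrix $C$ of Step 3 therefore commutes with the subgroup, and is zero by Schur's lemma. For $q\in\{0,2\}$, the only twist is $0$. ∎

**Corollary 11** *For $n\ge3$ and $0<q<2$, the divergence $\widehat J_q$ is not Hilbertian on $\mathcal D_n$.*

**Proof** It is invariant and agrees with $J_q$ on commuting pairs. By (2) and Proposition 5, it differs from $J_q$ on every other pair. Apply Corollary 10. ∎

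The case $q=1$ concerns the question of Virosztek (2019). We claim no priority for that case; see Zhang (2026).

A *channel* is a completely positive, trace-preserving linear map between matrix algebras.

**Corollary 12** *There is exactly one divergence $J$, defined on $\mathcal D_n\times\mathcal D_n$ for all $n$, that*

*(a) equals the JS divergence on diagonal matrices;*

*(b) is Hilbertian on each $\mathcal D_n$;*

*(c) does not increase when a channel is applied to both arguments.*

*It is $J_1=\ln2-K_1/2$.*

**Proof** Suppose $J$ has these properties. By (c), it is unitarily invariant, so by (a) and (b) it is a Hilbertian extension. Corollary 10 gives $J=J_1$ for $n\ge3$. Padding with zeros is a channel that another channel undoes, so it preserves $J$. It also preserves $J_1$, and this settles $n\le2$.

Conversely, $J_1$ satisfies (a) and (b) by construction. For (c), we use the monotonicity theorem for quasi-entropies (Petz, 1986; Hiai et al., 2011). If $f$ is operator convex on $[0,\infty)$, then $\sum_{a,b}b f(a/b)\operatorname{tr}P_aQ_b$ does not increase under channels, where $0f(a/0)$ means $a\lim_{x\to\infty}f(x)/x$. The function

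$$f(x)=-\kappa_1(x,1)=-\int_0^1\ln(1+x/s)\,ds$$

is operator convex, because the logarithm is operator concave. Also $f(x)/x\to0$, so the quasi-entropy of $f$ is $-K_1$. ∎

## 5. Stability

A kernel may match the classical one only approximately on commuting pairs. Splitting matrices into rank-one parts, as in Proposition 3, would then accumulate an error that grows with $n$. We avoid this by splitting each matrix into only five parts and treating each part as a whole.

### 5.1 A Dimension-Free Inequality

**Definition 13** *A kernel on a unitarily invariant subset of $\mathcal P_n$ is* regular *if it is pd, is invariant under simultaneous unitary conjugation, and $U\mapsto K(A,UBU^*)$ is continuous for all $A,B$.*

Let $n=r+N$ with $r\ge1$ and $n\ge3r$. We regard $U(N)$ as the subgroup of matrices $I_r\oplus U$. Let $G\cong U(3)$ be the subgroup of block matrices

$$(u_{\alpha\beta}I_r)_{\alpha,\beta\le3}\oplus I_{n-3r},\qquad u\in U(3),$$

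and let $\gamma\in G$ permute the three blocks cyclically. The *adjoint* representation of a unitary group is its action by conjugation on traceless complex matrices.

**Lemma 14** *Let $\pi$ be a strongly continuous unitary representation of $U(n)$ that is trivial on scalars and contains neither the trivial nor the adjoint representation. If $v$ is fixed by $U(N)$ and $z$ is fixed by $G$, then*

$$\|v\|^2\le75\,\|v+\pi(\gamma)v+\pi(\gamma^2)v-z\|^2.$$

Appendix A contains the proof.

### 5.2 Unnormalized Matrices

For $s>0$, let $\mathcal B_s=\{A\in\mathcal P_n:\operatorname{tr}A^q\le s\}$.

**Proposition 15** *Let $n\ge3$ and $q\in[0,2]$, and let $K$ be a regular kernel on $\mathcal B_{3s}$. If $|K-K_q|\le\varepsilon$ on commuting pairs in $\mathcal B_{3s}$, then*

$$|K(A,B)-K_q(A,B)|\le10^5\,\varepsilon\qquad\text{for all }A,B\in\mathcal B_s.$$

**Proof** Take a feature map $\Phi$ of $K$ with dense span, and complexify its Hilbert space. By regularity, $\pi(U)\Phi(A)=\Phi(UAU^*)$ defines a strongly continuous unitary representation, trivial on scalars. Decompose it into irreducibles. Write $\Phi=\Phi_1+\Phi_2$, where $\Phi_1$ is the component in the sum of all trivial and adjoint summands. We first show that $\Phi_2$ is small.

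If $A_1,\dots,A_m$ have orthogonal ranges and their sum lies in $\mathcal B_{3s}$, then

$$\Big\|\Phi\Big(\sum_lA_l\Big)-\sum_l\Phi(A_l)\Big\|\le(m+1)\sqrt\varepsilon.\tag{3}$$

Indeed, the squared norm is a signed sum of $(m+1)^2$ values of $K$ on commuting pairs, and the same sum for $K_q$ is zero. By projection, (3) also holds for $\Phi_2$.

Put $r=\lfloor n/3\rfloor$, and let $A\in\mathcal B_s$ have rank at most $r$. After conjugation, $A$ is supported on the first $r$ coordinates, so $v=\Phi_2(A)$ is fixed by $U(N)$. The matrix $\bar A=A+\gamma A\gamma^{-1}+\gamma^2A\gamma^{-2}$ lies in $\mathcal B_{3s}$ and commutes with $G$, so $z=\Phi_2(\bar A)$ is fixed by $G$. Lemma 14 and (3) give

$$\|\Phi_2(A)\|\le4\sqrt{75\varepsilon}\le35\sqrt\varepsilon.$$

Since $n\le5r$, every $A\in\mathcal B_s$ is a sum of five such matrices with orthogonal ranges. Using (3) again,

$$\|\Phi_2(A)\|\le(6+5\cdot35)\sqrt\varepsilon=181\sqrt\varepsilon.$$

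Thus $K'(A,B)=\langle\Phi_1(A),\Phi_1(B)\rangle$ satisfies $|K-K'|\le181^2\varepsilon$ on $\mathcal B_s\times\mathcal B_s$.

Now let $A,B\in\mathcal B_s$ be diagonal. Identify each trivial summand isometrically with $\mathbb CI$, and each adjoint summand with the traceless matrices. The components of $\Phi_1(A)$ and $\Phi_1(B)$ are fixed by all diagonal unitaries, so they are diagonal matrices $D_\alpha$ and $D'_\alpha$. Hence $K'(A,UBU^*)=\sum_\alpha\operatorname{tr}(D_\alpha^*UD_\alpha'U^*)$ is linear in the numbers $|U_{ij}|^2$. The same is true of $K_q(A,UBU^*)$, so

$$K'(A,UBU^*)-K_q(A,UBU^*)=\sum_{i,j}c_{ij}|U_{ij}|^2,\tag{4}$$

with coefficients independent of $U$.

If $U$ is a permutation matrix, the two arguments commute, and (4) has modulus at most $(181^2+1)\varepsilon$. For general $U$, the matrix $(|U_{ij}|^2)$ is doubly stochastic, hence a convex combination of permutation matrices by Birkhoff's theorem (Bhatia, 1997). So the same bound holds for all $U$.

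Every pair in $\mathcal B_s$ is conjugate to a pair $(A,UBU^*)$ of this form. We conclude that $|K-K_q|\le(2\cdot181^2+1)\varepsilon\le10^5\varepsilon$. ∎

The kernel $K_q+\varepsilon$ shows that the linear dependence on $\varepsilon$ is optimal. By Remark 4, no such bound holds for $n=2$.

### 5.3 Density Matrices

For the JS kernel $K_1/2$, dimension-free stability persists on density matrices, although we do not obtain a rate.

**Corollary 16** *For every $\eta>0$ there is $\varepsilon>0$ with the following property. For every $n\ge3$, a regular kernel on $\mathcal D_n$ that is within $\varepsilon$ of $K_1$ on commuting pairs is within $\eta$ of $K_1$ on all pairs.*

**Proof** Set $q=1$ and fix $\theta\in(0,1)$. All implied constants below are absolute. We extend the given kernel to $\mathcal B_3$, where $\|\psi(A)\|^2\le6\ln2$.

By Lemma 8 with $n=2$, and the compactness of $\psi([0,3])$, there is $M=M(\theta)\ge1$ with the following property. For each $p\in[0,3]$, there is a finitely supported signed measure $m_p$ on $[0,1]$, of total variation at most $M$, such that

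$$\Big\|\int\big(\psi(t),\psi(1-t)\big)\,dm_p(t)-\big(\psi(p),0\big)\Big\|\le\theta.$$

Let $A\in\mathcal B_3$ be nonzero and singular, with trace $p$ and kernel projection $P_0$. Put $\rho_t=tA/p+(1-t)P_0/\operatorname{tr}P_0$. For density matrices $\rho,\sigma$ with orthogonal ranges, homogeneity gives

$$K_1(t\rho+u\sigma,t'\rho+u'\sigma)=\kappa_1(t,t')+\kappa_1(u,u').$$

Therefore $\|\int\psi(\rho_t)\,dm_p(t)-\psi(A)\|\le\theta$. An invertible nonscalar $A$ splits into two nonzero singular parts: the part belonging to its largest eigenvalue, and the rest.

In this way we attach to each nonscalar $A\in\mathcal B_3$ a signed measure $m_A$, of total variation at most $2M$, with $\|\int\psi\,dm_A-\psi(A)\|\le2\theta$. It is supported on density matrices that are functions of $A$, and the construction commutes with unitary conjugation. For every $A\in\mathcal D_n$, including $I/n$, we use the point mass at $A$ instead.

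Take $\varepsilon=\theta/M^2$. Let $\Phi$ be a feature map of the given kernel, and extend it by $\Phi(A)=\int\Phi\,dm_A$ and $\Phi(0)=0$. On commuting pairs for which it is now defined, $\langle\Phi(A),\Phi(B)\rangle=K_1(A,B)+O(\theta)$.

It remains to define $\Phi$ at the other scalar matrices $aI$. Choose $0<a'<a$ with $\|\psi(a')-\psi(a)\|\le\theta$, and put $A_P=a(I-P)+a'P$ for rank-one projections $P$. If $P\perp P'$, then $A_P$ and $A_{P'}$ commute, so $\|\Phi(A_P)-\Phi(A_{P'})\|=O(\sqrt\theta)$. The same holds for all $P,P'$, since both are orthogonal to a third projection. Let $\Phi(aI)$ be the unitary average of $\Phi(A_P)$. It lies within $O(\sqrt\theta)$ of every $\Phi(A_P)$. Given any $B$, we may choose $P$ to commute with $B$, and so $\langle\Phi(aI),\Phi(B)\rangle=K_1(aI,B)+O(\sqrt\theta)$.

The extended map is equivariant. It thus defines a regular kernel on $\mathcal B_3$, with error $O(\sqrt\theta)$ on commuting pairs. Proposition 15 with $s=1$ gives error $O(\sqrt\theta)$ on all pairs in $\mathcal D_n$. Choose $\theta$ small enough in terms of $\eta$. ∎

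## 6. Conclusions

The positive definiteness theorem of Martins et al. (2009) extends to matrix-valued measures for all $q\in[0,2]$. From size three on, positive definiteness and unitary invariance force the extension to be $K_q$. For single matrices without invariance, the only freedom is a commutator term, which Proposition 9 describes exactly. For regular kernels, uniqueness is stable with a constant independent of the dimension.

We have not optimized that constant or evaluated the kernels experimentally. On density matrices, we proved stability only for $q=1$ and without a rate. Finding the optimal rate there, and proving stability without invariance, are left open.

## Appendix A. Proof of Lemma 14

Both sides of the inequality are additive over irreducible summands, so we assume that $\pi$ is irreducible. Let $V$ be the space of vectors fixed by $U(N)$. Since scalars act trivially, these vectors are also fixed by $e^{i\theta}I_r\oplus I_N$, and hence by the subgroup $U(1)\times U(2)$ of $G$. Below, $i,i'$ range over $\{1,\dots,r\}$ and $j,j'$ range over $\{r+1,\dots,n\}$.

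*Step 1: reduction to a projection estimate.* The irreducible representations of $U(3)$ with a nonzero vector fixed by $U(1)\times U(2)$ are indexed by $d=0,1,2,\dots$, with $d=0$ trivial and $d=1$ adjoint. In each, the fixed vector is unique up to scale. Its normalized matrix coefficient is $P_d^{(1,0)}(2|u_{11}|^2-1)/(d+1)$, where $P_d^{(1,0)}$ is the Jacobi polynomial (Gangolli, 1967). At $u_{11}=0$, this equals $(-1)^d/(d+1)$.

Write $v=\sum_dv_d$ according to the $G$-isotypic components. Let $R$ be the orthogonal projection onto the components $d\le1$. Then

$$\|v+\pi(\gamma)v+\pi(\gamma^2)v-z\|^2\ge\sum_{d\ge2}3\Big(1+\frac{2(-1)^d}{d+1}\Big)\|v_d\|^2\ge\frac32\|v-Rv\|^2.$$

Since $\frac23\cdot112<75$, it suffices to prove

$$\|v-Rv\|^2\ge\frac{\|v\|^2}{112}\qquad(v\in V).\tag{5}$$

We do so by a second-moment argument of Paley-Zygmund type.

*Step 2: reduction to an eigenvector.* Let $E_{ab}$ represent $e_{ab}$ in the complexified Lie algebra. Then

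$$E_{ab}^*=E_{ba},\qquad[E_{ab},E_{cd}]=\delta_{bc}E_{ad}-\delta_{da}E_{cb}.$$

On $V$, we have $E_{jj'}=0$ and $\sum_iE_{ii}=0$. Put $\Lambda=\sum_{i,j}E_{ij}E_{ji}$. The Casimir operator $\sum_{a,b}E_{ab}E_{ba}$ is a scalar, and on $V$ it equals $2\Lambda+\sum_{i,i'}E_{ii'}E_{i'i}$. So $\Lambda$ preserves $V$, and commutes with every operator on $V$ that commutes with $U(r)\oplus I_N$.

The compression of $R$ to $V$ is such an operator. Indeed, for $g\in U(r)$, the matrix $g\oplus g\oplus g\oplus I_{n-3r}$ commutes with $G$, so its image commutes with $R$. It also preserves $V$, where it acts as $g\oplus I_N$ does.

The compression and $\Lambda|_V$ thus have a common orthonormal eigenbasis. It suffices to prove (5) for a unit vector $v\in V$ with $\Lambda v=\lambda v$.

*Step 3: a lower bound on $\lambda$.* We use two standard facts (Goodman and Wallach, 2009). First, every irreducible representation of $U(n)$ that is trivial on scalars occurs in some

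$$W_k=(\mathbb C^n)^{\otimes k}\otimes(\overline{\mathbb C^n})^{\otimes k}.$$

Second, the mixed tensors fixed by a unitary group are spanned by products of copies of $\sum_ae_a\otimes\bar e_a$, each copy occupying one plain and one conjugate position.

Realize $\pi$ in $W_k$ with $k$ minimal, and let $\Pi$ be the orthogonal projection onto it. By hypothesis, $k\ge2$. With superscripts denoting positions,

$$E_{ab}=\sum_{l=1}^ke_{ab}^{(l)}-\sum_{m=1}^ke_{ba}^{(\bar m)}\quad\text{on }W_k.\tag{6}$$

Put $\tau=\sum_ie_i\otimes\bar e_i$ and $\tau'=\sum_je_j\otimes\bar e_j$. The tensors with a factor $\tau+\tau'$ in given positions $(l,\bar m)$ form a copy of $W_{k-1}$. By the minimality of $k$, the projection $\Pi$ annihilates them.

Let $W'$ be the span of the basis tensors whose indices are all at most $r$. By the second fact, the tensors fixed by $U(N)$ are spanned by products of factors $\tau'$ and basis vectors with indices at most $r$. Under $\Pi$, each $\tau'$ may be replaced by $-\tau$. Hence $V=\Pi W'$.

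For $w\in W'$, formula (6) gives $\Lambda w=kNw-\sum_{l,m}(\tau'\tau^*)^{(l,\bar m)}w$. Therefore

$$\Lambda\Pi w=\Pi\Big(kN+\sum_{l,m}(\tau\tau^*)^{(l,\bar m)}\Big)w.$$

The operator in parentheses is self-adjoint on $W'$, with spectrum in $[kN,\infty)$. The operator $\Lambda|_V$ is a quotient of it, so

$$\mu:=\lambda/N\ge k\ge2.\tag{7}$$

*Step 4: a second-order sum.* The commutation relations and $E_{jj'}v=0$ give

$$\Lambda E_{ji}v=(\lambda-N)E_{ji}v+\sum_{i'}E_{i'i}E_{ji'}v.$$

Consider the operator $\sum_{i,i'}E_{i'i}\otimes e_{ii'}$ on $W_k\otimes\mathbb C^r$. By (6), it is a sum of $k$ self-adjoint contractions, namely flips of $\mathbb C^r\otimes\mathbb C^r$ extended by zero, minus $k$ positive semidefinite operators. It is therefore at most $k$. Apply this bound to $\sum_iE_{ji}v\otimes e_i$ for each $j$, and use $\sum_{i,j}\|E_{ji}v\|^2=\lambda$. With (7), we obtain

$$\sum_{i,i',j,j'}\|E_{j'i'}E_{ji}v\|^2=\sum_{i,j}\langle E_{ji}v,\Lambda E_{ji}v\rangle\le\lambda(\lambda-N+k)\le\lambda^2\Big(1+\frac1N\Big).\tag{8}$$

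*Step 5: moments of a generator of $G$.* For an $N\times r$ matrix $Y$ with orthonormal columns, let $E_Y=\sum_{i,j}Y_{ji}E_{ji}$. One of these operators is $E=\sum_iE_{r+i,i}$, which represents the matrix unit $e_{21}$ of $G\cong U(3)$. The group $U(N)$ fixes $v$ and permutes the $E_Y$ transitively by conjugation. So $\|E_Yv\|$ and $\|E_Y^2v\|$ do not depend on $Y$.

We may therefore average, taking $Y$ to be the first $r$ columns of a Haar-distributed $U\in U(N)$. The entries of $Y$ are orthogonal in $L^2$, with squared norm $1/N$, so $\|Ev\|^2=\mu$.

The representation $U\otimes U$ is the sum of two inequivalent irreducibles, of dimensions $N(N\pm1)/2$. Schur orthogonality thus gives

$$\mathbb E\,|\operatorname{tr}(M(U\otimes U))|^2\le\frac{2\|M\|_2^2}{N(N-1)}$$

for every matrix $M$. Apply this to each coordinate of $E_Y^2v$. By (8) and $N\ge2$,

$$\|E^2v\|^2\le\frac{2(N+1)}{N-1}\,\mu^2\le6\mu^2.$$

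The commutator $[E,E^*]$ represents $e_{22}-e_{11}$. It annihilates $v$, and so multiplies $Ev$ by $2$. Hence

$$\|E^*Ev\|^2=\|E^2v\|^2+2\|Ev\|^2\le6\mu^2+2\mu\le7\mu^2.$$

*Step 6: conclusion.* In the adjoint representation of $U(3)$, the vector fixed by $U(1)\times U(2)$ is $D=\operatorname{diag}(2,-1,-1)$. It satisfies $\|[e_{21},D]\|_2^2=\frac32\|D\|_2^2$. Thus $\|ERv\|^2\le3/2$. Since $R$ commutes with $E$ and $E^*$,

$$\mu=\langle v,E^*Ev\rangle=\|ERv\|^2+\langle v-Rv,E^*Ev\rangle\le\frac32+\sqrt7\,\mu\,\|v-Rv\|.$$

As $\mu\ge2$, this gives $\|v-Rv\|\ge1/(4\sqrt7)$, which is (5). ∎
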